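# Distribution-Free Capacity of Linear Models with More Than Two Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear model scores $K$ labels at each of $n$ points of $\mathbb R^d$. For $K=2$, Cover's theorem says that random labels can be fitted up to $n\approx 2d$ on every point set in general position. We determine whether this survives for $K\ge3$. If the model must rank the labels, it does: every such point set has the sharp capacity $d(K-1)/(K-1-\frac12-\dots-\frac1K)$. If the model must only find the top label, it fails for every $K\ge3$. Sign symmetry restores it for three classes, with capacity $12d/5$.

## I. Introduction

Cover's function-counting theorem [1], like its probabilistic form due to Wendel [2], gives the capacity of a binary linear classifier assuming only general position. It also tells when logistic regression on pure noise has a maximum likelihood estimate [3].

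Less is known with more labels (see [4, Remark 1]). The sharp analyses, heuristic or rigorous, assume random features with Gaussian or independent coordinates [5–7]. Recent extensions of Cover's count remain binary [8, 9]. The Natarajan dimension [10] concerns the best point set rather than every point set. The known counts of orderings [11, 12] need a transversality condition that, as explained in Section IV, fails here.

This paper asks whether general position alone determines the capacity when $K\ge3$. A binary label can be read as a ranking or as a winner, and the two readings give opposite answers. For rankings we prove a sharp threshold on every point set in general position, and an analogue of Cover's formula on almost every point set. For winners we prove that no common threshold exists.

### Organization of the paper

Section II gives the model and the main theorems, and Section III proves the first of them. Section IV treats symmetric data and maximum likelihood. Section V constructs the counterexamples. The remaining proofs are in the appendix.

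## II. Model and main results

Let $m=K-1$, and let $H\subset\mathbb R^K$ be the $m$-dimensional space of vectors with zero sum. A matrix $W\in\mathbb R^{K\times d}$ assigns the scores $Wx$ to a point $x$. Only score differences matter, so we always take the columns of $W$ in $H$. Let $X=(x_1,\dots,x_n)$, fix $2\le r\le K$, and write $h_r=1+\frac12+\dots+\frac1r$.

- **A1.** The points are in general position: any $d$ or fewer are linearly independent.
- **A2.** Independently, each point receives a uniformly random set of $r$ labels, its *slate*, in uniformly random order.

We say that $W$ *fits* the data if each $Wx_i$ is strictly decreasing along the $i$th ordered slate. It *weakly fits* if ties are allowed. Let $P_{\rm rank}(X)$ be the probability that some $W$ fits. For $r=K$, the number of realizable assignments of rankings is $(K!)^nP_{\rm rank}(X)$.

> **Theorem 1.** Assume A1 and A2, let $0<\epsilon<1$, and set
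> $$\alpha=\frac{K-1}{r-h_r},\qquad \delta=\frac K\epsilon\,e^{-\epsilon^2d/4}.$$
> If $n\le(1-\epsilon)\alpha d$, some $W$ fits with probability at least $1-\delta$. If $n\ge(1+\epsilon)\alpha d$, then with probability at least $1-\delta$ no nonzero $W$ fits even weakly.

Thus each ranking uses up $r-h_r$ of the $d(K-1)$ parameters, however the points are arranged. The threshold is sharp whenever $\log K=o(d)$. Intercepts are covered by appending a coordinate $1$ to each point.

**Example 1.** For complete rankings of $2$, $3$ and $4$ labels, $\alpha$ equals $2$, $12/7$ and $36/23$. For pairwise comparisons, $\alpha=2(K-1)$.

For generic points we can describe the whole transition. Let $S$ be a sum of independent Bernoulli variables, $n$ of them with mean $1-1/k$ for each $k=2,\dots,r$. Let $S'$ be this sum with one variable of mean $1/2$ removed.

**Theorem 2.** Assume A2. There is a number $P^\star$, depending only on $n,d,K,r$, such that $P_{\rm rank}(X)\le P^\star$ for every $X$, with equality for almost every $X$. Moreover,
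$$\big|P^\star-\Pr\big(S'<d(K-1)\big)\big|\le c_1e^{-c_2d},$$
where $c_1,c_2>0$ depend only on $K$.

The proof is in the appendix. For $K=2$ the main term is $\Pr(\mathrm{Bin}(n-1,\frac12)<d)$, which is Cover's formula.

Now give each point one independent uniform label $y_i$. Let $P_{\rm top}(X)$ be the probability that some $W$ makes $y_i$ the unique largest coordinate of $Wx_i$ for all $i$.

> **Theorem 3.** For every $K\ge3$ there are $\beta>0$ and point sets $X_d,X'_d\subset\mathbb R^d$ in general position, both of the same size $n_d\sim\beta d$, such that
> $$P_{\rm top}(X_d)\to0\quad\text{and}\quad P_{\rm top}(X'_d)\to1\qquad(d\to\infty).$$
> Both can be chosen freely from nonempty open sets of configurations.

So even for generic points, the usual multiclass classifier has no distribution-free capacity. This is proved in Section V.

## III. Proof of Theorem 1

We first replace the random inequalities by random equations. We then compare those equations with a system whose rank is determined by A1.

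Throughout, a *cone* is closed, convex and polyhedral, and random cones and subspaces take finitely many values. A *system* consists of points $x_i$ and cones $C_i\subset H$. Put
$$L=\{(Wx_1,\dots,Wx_n)\}\subset H^n,\qquad C=C_1\times\dots\times C_n.$$
Call the system *rigid* if $W=0$ is the only matrix with $Wx_i\in C_i$ for all $i$. Call it *stable* if $L+C=H^n$. Writing $C_i^*$ for the dual cone in $H$, stability is equivalent to
$$z_i\in C_i^*\ \text{ for all } i,\quad \sum_i z_ix_i^{\mathsf T}=0\quad\Longrightarrow\quad z_1=\dots=z_n=0.\tag{1}$$

If every $C_i$ has interior, stability is also equivalent to $L$ meeting the interior of $C$. Indeed, if $c\in L$ is interior to $C$, then for any $b$ we have $b+tc\in C$ for large $t$. Conversely, if $c$ is interior and $-c=l+c'$ with $l\in L$ and $c'\in C$, then $-l=c+c'$ is interior.

A random subspace $F\subset H$ is a *shadow* of a random cone $G\subset H$ if
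$$\Pr(s\in G)=\Pr(s\in F)\qquad\text{for every }s\in H.$$
We call $G$ *balanced with cost $\kappa$* if it has a shadow whose law is invariant under permutations of the labels and whose expected codimension in $H$ is $\kappa$. A mixture of balanced laws is balanced, and the costs average.

**Lemma 1.** For a random ordered slate $(k_1,\dots,k_r)$, the cone $\{s:s_{k_1}\ge\dots\ge s_{k_r}\}$ is balanced with cost $r-h_r$.

*Proof.* Condition on the unordered slate, and let $F$ be the fixed space of a uniformly random permutation of it. Suppose the values of $s$ on the slate have multiplicities $t_1,\dots,t_l$. Then $\prod_j t_j!$ orders are consistent with $s$, and $\prod_j t_j!$ permutations fix $s$. Hence $F$ is a shadow.

The codimension of $F$ is $r$ minus the number of cycles. That number is distributed as a sum of independent Bernoulli variables with means $1,\frac12,\dots,\frac1r$. Averaging over the slate makes the law of $F$ invariant. ∎

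Given subspaces $F_i\subset H$, let $Z_i$ be their orthogonal complements in $H$, and define
$$\mu=\dim\{W:Wx_i\in F_i\ \forall i\},\qquad \nu=\dim\Big\{(z_i)\in\bigoplus_i Z_i:\sum_i z_ix_i^{\mathsf T}=0\Big\}.$$
Thus $\mu$ counts the solutions of the equations, and $\nu$ counts the dependencies among them. By linear algebra,
$$\mu=md-\sum_i\dim Z_i+\nu,\qquad \nu=\operatorname{codim}\Big(L+\prod_iF_i\Big).\tag{2}$$

**Lemma 2.** Fix any $X$. Let $C_1,\dots,C_n$ be independent random cones with independent shadows $F_1,\dots,F_n$. Then:

(a) $\Pr(\text{not rigid})\le2\Pr(\mu>0)$.

(b) $\Pr(\nu>0)\le\Pr(\text{not stable})\le2\Pr(\nu>0)$.

(c) If every $C_i$ always has interior, then $\Pr(\text{stable})=\mathbb E(-1)^\nu$.

*Proof.* We use the Euler characteristic $\chi$. It is a linear functional on the span of the indicators of closed convex polyhedra, and equals $1$ on each nonempty polyhedron [13, Section I.7]. On finite unions of polytopes it is the topological Euler characteristic.

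Suppose two random cones have the same expected indicator. Multiplying by the indicator of a fixed polyhedron and applying $\chi$ shows that *they meet that polyhedron with the same probability*.

(a) Let $\mathcal C=\{W:Wx_i\in C_i\ \forall i\}$, and define $\mathcal F$ likewise. By independence they have the same expected indicator. Choose a linear functional $g$ that does not vanish identically on any nonzero value of $\mathcal C$. If $\mathcal C\ne\{0\}$, it meets $\{g=1\}$ or $\{g=-1\}$. Each of these hyperplanes meets $\mathcal F$ with probability at most $\Pr(\mu>0)$.

(b) Put $F=\prod_iF_i$. Using the polyhedron $b+L$, we get
$$\Pr(b\in L+C)=\Pr(b\in L+F)\qquad\text{for all }b\in H^n.\tag{3}$$
For each value of $L+C$ other than $H^n$, choose a closed half-space through the origin containing it. Take $b$ outside the boundaries of these half-spaces and outside every proper value of $L+F$. By (3), each of $b$ and $-b$ lies outside $L+C$ with probability exactly $\Pr(\nu>0)$. The system is unstable exactly when at least one of them does.

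(c) Let $\Sigma$ be the boundary of a cube centered at the origin of $H^n$. For a cone $G$, the set $G\cap\Sigma$ is a sphere, possibly empty, if $G$ is a subspace, and is contractible otherwise. So $1-\chi(G\cap\Sigma)$ equals $(-1)^{\dim G}$ in the first case and $0$ in the second.

By (3), this quantity has the same mean for $L+C$ and for $L+F$. The cone $L+C$ has interior, so it is a subspace only when it is $H^n$. Hence $(-1)^{mn}\Pr(\text{stable})=\mathbb E(-1)^{mn-\nu}$. ∎

For rankings, part (c) is a form of Zaslavsky's count of regions [14]. General position does not determine $\nu$, but it does control the mean of $\nu$. The next argument is a linear-algebra version of the tensorization of the "more capable" order on channels [15].

**Lemma 3.** Assume A1. Let the $F_i$ be i.i.d., with a permutation-invariant law and expected codimension $\kappa$. Put $p=\kappa/m$ and $M\sim\mathrm{Bin}(n,p)$. Then
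$$\mathbb E\nu\le m\,\mathbb E(M-d)^+,\qquad \mathbb E\mu\le m\,\mathbb E(d-M)^+.$$

*Proof.* Write $\Pi_Z$ for the orthogonal projection onto $Z$. The symmetric operator $\mathbb E\Pi_{Z_i}$ commutes with all permutations, which act irreducibly on $H$. It therefore equals $pI$. So for every subspace $Y\subset H$,
$$\mathbb E\dim(Z_i\cap Y)\le\mathbb E\operatorname{tr}(\Pi_{Z_i}\Pi_Y)=p\dim Y.\tag{4}$$

Fix all $Z_j$ with $j\ne i$, and let
$$Y_i=\Big\{z\in H: zx_i^{\mathsf T}\in\sum_{j\ne i}Z_jx_j^{\mathsf T}\Big\}.$$
Projecting a dependency onto its $i$th entry gives $\nu=\nu_0+\dim(Z_i\cap Y_i)$, where $\nu_0$ does not involve $Z_i$.

Replace $Z_i$ by an independent subspace that equals $H$ with probability $p$ and $\{0\}$ otherwise. By (4), this cannot decrease $\mathbb E\nu$. Make the replacement for $i=1,\dots,n$ in turn. At the end, $M$ of the subspaces are $H$ and the rest are zero, so A1 gives $\nu=m(M-d)^+$. This proves the first bound.

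For the second, (2) gives $\mathbb E\mu=m(d-np)+\mathbb E\nu\le m\,\mathbb E(d-M)^+$. ∎

**Proposition 1.** Assume A1, and let the $C_i$ be i.i.d. and balanced with cost $\kappa$. Let $\epsilon,\delta$ be as in Theorem 1. With probability at least $1-\delta$, the system is stable if $n\kappa\le(1-\epsilon)md$, and rigid if $n\kappa\ge(1+\epsilon)md$.

*Proof.* Use $t^+\le e^{\epsilon t}/(e\epsilon)$ and $\mathbb Ee^{\theta M}\le\exp(np(e^\theta-1))$. In the two cases, respectively,
$$\mathbb E(M-d)^+\le\frac{e^{d((1-\epsilon)e^{\epsilon}-1)}}{e\epsilon},\qquad \mathbb E(d-M)^+\le\frac{e^{d((1+\epsilon)e^{-\epsilon}-1)}}{e\epsilon}.\tag{5}$$
Both exponents are at most $-\epsilon^2d/4$. Now combine Lemma 2, Markov's inequality and Lemma 3, noting that $2m/e\le K$. ∎

*Proof of Theorem 1.* For the cones of Lemma 1, stability means that some $W$ fits, and rigidity means that no nonzero $W$ weakly fits. Apply Proposition 1 with $\kappa=r-h_r$. ∎

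## IV. Implications for multiclass classification

### Symmetric data

Let $P^\pm_{\rm top}(X)$ be the average of $P_{\rm top}(\sigma_1x_1,\dots,\sigma_nx_n)$ over independent fair signs $\sigma_i$. Bounds on this quantity apply to independent samples from any centrally symmetric distributions that give general position almost surely. This is Wendel's setting [2].

**Corollary 1.** Let $K=3$, assume A1, and let $\epsilon,\delta$ be as in Theorem 1. Then
$$P^\pm_{\rm top}(X)\ge1-\delta\ \text{ if } n\le(1-\epsilon)\tfrac{12}5d,\qquad P^\pm_{\rm top}(X)\le\delta\ \text{ if } n\ge(1+\epsilon)\tfrac{12}5d.$$

*Proof.* The cone at each point is uniform over six possibilities: a given label is largest, or a given label is smallest. It contains $s$ with probability $1/3$ if $s$ has no tie, $1/2$ if exactly two coordinates tie, and $1$ if $s=0$.

Let $F$ be $H$ with probability $1/3$, each of the three tie lines with probability $1/6$, and $\{0\}$ with probability $1/6$. This is an invariant shadow of cost $5/6$. Apply Proposition 1 with $m=2$. ∎

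With many classes, symmetry does not help, and capacities can differ by a factor of order $\sqrt K/\log K$.

**Proposition 2.** There is an absolute constant $c>0$ with the following property. For every fixed $K\ge3$, as $d\to\infty$, there are point sets in general position with

(a) $n=3(\lceil2\sqrt K\rceil+1)d$ and $P^\pm_{\rm top}\to0$;

(b) $n=\lfloor cdK/\log K\rfloor$ and $P^\pm_{\rm top}\to1$.

### Existence of maximum likelihood estimates

**Corollary 2.** Assume A1 and A2, fix $K$, and let $d\to\infty$ with $n/d\to a$. The Plackett–Luce model with scores $Wx$ has a maximum likelihood estimate with probability tending to $1$ if $a>\alpha$, and to $0$ if $a<\alpha$. In the setting of Corollary 1, the same holds for three-class logistic regression with threshold $12/5$.

Proposition 2 and Corollary 2 are proved in the appendix.

### Remarks

The closest earlier counts are Cover's enumeration of the orderings induced by one linear functional [11], and the count by Kabluchko, Vysotsky and Zaporozhets of the Weyl chambers met by a subspace [12]. The latter method gives the main term of Theorem 2 for a subspace in general position with respect to all intersections of tie hyperplanes.

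For $K\ge3$ and $n>d$, our subspace $L$ never has that property. The $n$ equations $(Wx_i)_1=(Wx_i)_2$ have rank at most $d$, rather than $\min(n,md)$. Lemmas 3 and 6 control the effect of such dependencies.

Unlike [5–7], Theorem 1 and Corollary 1 allow arbitrarily dependent, heavy-tailed or clustered features. As in Cover's theorem, the labels must be independent of the points.

## V. Geometry of nearly coincident points

When two points approach each other, their constraints become one constraint on a score and one on its derivative. A *merge* replaces two cones $(P,Q)$ in a list by $(P\cap Q,\ Q-P)$. It is a conic analogue of the merging of evaluation points in proofs of the GM-MDS theorem [16, 17].

**Lemma 4.** Fix points $u_1,\dots,u_n$, a sequence of merges, and finitely many initial lists of $n$ cones. There is a nonempty open set of $X$ on which the following holds for each list. If the merged list is rigid at the $u_i$, then the initial list is rigid at $X$. The same holds for stability.

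*Proof.* Consider one merge, with $P\cap Q$ at $u$ and $Q-P$ at $u'$. Place $P$ at $u$ and $Q$ at $u+tu'$, and leave the other points unchanged.

Suppose this system fails to be rigid along a sequence $t\downarrow0$, with solutions $W_t$ of unit norm. Then $W_tu'\in Q-P$. Any limit point $W$ has $Wu\in P\cap Q$ and $Wu'\in Q-P$, and satisfies the other constraints. So the merged system is not rigid.

Suppose instead that (1) fails along such a sequence, with entries $z\in P^*$ and $z'\in Q^*$ at the two points. Put $v=z+z'$ and $v'=tz'$. Then
$$zu^{\mathsf T}+z'(u+tu')^{\mathsf T}=vu^{\mathsf T}+v'u'^{\mathsf T},$$
and $v\in(P\cap Q)^*$, $v'\in Q^*$, $tv-v'\in P^*$. Normalize $(v,v')$ together with the other entries to unit norm, and pass to a limit point. There $v'\in Q^*\cap(-P^*)=(Q-P)^*$, so the merged system violates (1).

Thus one small $t$ works for all the lists. Undo the merges one at a time. Finally, the same compactness argument shows that rigidity and stability are open conditions on the points. ∎

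For sets of labels $A,B$, define
$$\mathcal T_A=\{s:s_a=\max_k s_k\ \ \forall a\in A\},\qquad \mathcal D_{A,B}=\{s:s_a\le s_b\ \ \forall a\in A,\ b\in B\}.$$
For nonempty $A$ and $B$,
$$\mathcal T_A\cap\mathcal T_B=\mathcal T_{A\cup B},\qquad \mathcal T_B-\mathcal T_A=\mathcal D_{A,B}.\tag{6}$$
Only the inclusion $\mathcal D_{A,B}\subset\mathcal T_B-\mathcal T_A$ needs comment. Given $s\in\mathcal D_{A,B}$, choose a number $t$ between $\max_As$ and $\min_Bs$. Modulo constant vectors, $s=\min(s-t,0)-\min(t-s,0)$, and these two terms lie in $\mathcal T_B$ and $\mathcal T_A$.

Take $j\ge2$ items with independent uniform labels, and send each left or right by a fair coin. Let $A$ and $B$ be the label sets on the left and right. Let $\lambda_j$ be the law of $\mathcal D_{A,B}$ conditioned on both sides being occupied.

**Lemma 5.** The law $\lambda_j$ is balanced with cost
$$\kappa_j=\frac{\mathbb E(|A|-1)^+}{1-2^{1-j}},$$
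where the expectation is unconditioned.

*Proof.* First omit the conditioning, and let $F=\{s:s\text{ is constant on }A\}$. Given $A\cup B$ and $A\cap B$, each remaining label of $A\cup B$ falls in $A$ or in $B$ by an independent fair coin. Fix $s$.

Suppose $A\cap B\ne\emptyset$. Both $s\in\mathcal D_{A,B}$ and $s\in F$ require $s$ to take a single value $t$ on $A\cap B$. Each then prescribes the side of exactly those labels with $s_k\ne t$. So the two probabilities agree.

Suppose $A\cap B=\emptyset$, and let the values of $s$ on $A\cup B$ have multiplicities $t_1,\dots,t_l$. Classify the nonempty sets $A$ by $\max_As$. Each of the two events then holds for exactly $1+\sum_i(2^{t_i}-1)$ choices of $A$.

Hence $F$ is an invariant shadow. The conditioning removes mass $2^{1-j}$ from the value $H$ of the cone. Since $\Pr(F=H)\ge(1+j)2^{-j}\ge2^{1-j}$, we can remove the same mass from the value $H$ of $F$ and renormalize. ∎

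Let $\pi_l$ be the probability that three independent uniform labels take exactly $l$ distinct values. Then $\pi_3>0$ when $K\ge3$, and Lemma 5 gives
$$\kappa_2=\tfrac12\pi_3+\tfrac13\pi_2,\qquad \kappa_3=\tfrac56\pi_3+\tfrac12\pi_2.\tag{7}$$

*Proof of Theorem 3.* We give two ways of merging a group of $q$ cones $\mathcal T_{\{y_i\}}$ that lead to different total costs. Both are chosen independently of the labels.

*First scheme.* Give each item an independent infinite sequence of fair bits. For a binary word $w$, let $I_w$ be the set of items whose sequences begin with $w$, and let $A_w$ be their set of labels. Call $w$ *branching* if $I_{w0}$ and $I_{w1}$ are both nonempty. Almost surely there are $q-1$ branching words.

Merge from the leaves upward. By (6), we obtain one root cone $\mathcal T_{A_\emptyset}$, and one cone $\mathcal D_{A_{w0},A_{w1}}$ for each branching word.

Let $a_j$ be the expected number of branching words with $|I_w|=j$. The expected numbers of non-root cones of each kind form the measure
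$$\Lambda_1=\sum_{j=2}^q a_j\lambda_j,$$
which has mass $q-1$ and total cost $\rho_1=\sum_ja_j\kappa_j$.

*Second scheme.* Continue with one more merge for each branching word with $|I_w|=3$. These triples are disjoint. Let $Q$ be the cone of $w$, and let $P$ be the cone of the unique branching word below it. Let $a,b,c$ be the three labels, listed in the lexicographic order of their bit sequences. Then
$$P\cap Q=\{s:s_a\le s_b\le s_c\}.$$
Unless $a=c\ne b$, this cone has interior, so $Q-P=H$. If $a=c\ne b$, then $Q=-P$ is a half-space. The possibilities are as follows.

| Labels | Probability | $P\cap Q$ | $Q-P$ | Total cost |
|---|---|---|---|---|
| all distinct | $\pi_3$ | ranking of three | $H$ | $7/6$ |
| $a=b\ne c$ or $a\ne b=c$ | $2\pi_2/3$ | ranking of two | $H$ | $1/2$ |
| $a=c\ne b$ | $\pi_2/3$ | tie hyperplane | ranking of two | $3/2$ |
| all equal | $\pi_1$ | $H$ | $H$ | $0$ |

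Every law in the table is balanced, either by Lemma 1 or because a random subspace is its own shadow. The two new cones cost $\frac76\pi_3+\frac56\pi_2$ in total. The two they replace have laws $\lambda_2$ and $\lambda_3$, and by (7) cost $\frac43\pi_3+\frac56\pi_2$.

So the non-root measure $\Lambda_2$ of the second scheme is again a nonnegative combination of balanced laws. Its total cost is
$$\rho_2=\rho_1-a_3\pi_3/6.$$

*Choice of parameters.* Take $l$ with $q\le2^l<2q$. Each word of length $l$ that contains exactly three items leads to a different branching word of size three. Therefore
$$a_3\ge2^l\binom q3 2^{-3l}(1-2^{-l})^{q-3}\ge\binom q3\frac1{4eq^2}.$$
This tends to infinity, so we can fix $q$ with $\rho_2+m<\rho_1$. Choose $\theta$ with
$$\rho_2+m<\theta m<\rho_1.$$
Use $N=\lfloor d/\theta\rfloor$ independent groups, so that $n_d=Nq$ and $\beta=q/\theta$.

*Comparison with independent cones.* Place the final cones at independent standard Gaussian points $u_i$. Given the cones, the probabilities of rigidity and stability depend only on their multiset. Adding or shrinking cones preserves rigidity. Deleting or enlarging cones preserves stability. Fix a small $\eta>0$.

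In the first scheme, delete the roots. Draw a separate i.i.d. sample of $\lfloor(1-\eta)N(q-1)\rfloor$ cones from $\Lambda_1/(q-1)$. There are finitely many kinds of cones, so by the law of large numbers our multiset contains this sample with probability tending to $1$. The sample has total cost asymptotic to $(1-\eta)d\rho_1/\theta$. For small $\eta$ this exceeds $md$ by a constant factor. By Proposition 1, the merged system is rigid with probability tending to $1$.

In the second scheme, shrink each root to $\{0\}$, which is balanced with cost $m$. Add a unit mass at $\{0\}$ to $\Lambda_2$, and divide by $q$ to get a balanced law. With probability tending to $1$, our multiset is contained in an i.i.d. sample of $\lceil(1+\eta)Nq\rceil$ cones from this law. The sample has total cost asymptotic to $(1+\eta)d(\rho_2+m)/\theta$. For small $\eta$ this is below $md$ by a constant factor. So the merged system is stable with probability tending to $1$.

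For each $d$ and each scheme, fix bits and points $u_i$ for which the probability over the labels is at least its average. Apply Lemma 4 to all $K^{n_d}$ labelings. This gives open sets of configurations on which $P_{\rm top}\to0$ and $P_{\rm top}\to1$, respectively. Almost every configuration in them satisfies A1. ∎

## VI. Conclusions

General position determines the capacity of linear ranking for any number of labels. It determines the capacity of top-label classification only for two. Sign symmetry extends the latter to three classes but not to large $K$. We have not decided whether the symmetric version already fails at $K=4$.

## Appendix

### Generalization to prescribed slates

Fix arbitrary slates $J_1,\dots,J_n$, and order each one independently and uniformly. Let $F_i$ be the fixed space of a random permutation of $J_i$. It is a shadow, by the proof of Lemma 1. With $Z_i=F_i^\perp$, define
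$$d^\star=\max_{\{0\}\ne Y\subset H}\ \frac1{\dim Y}\sum_i\mathbb E\dim(Z_i\cap Y),$$
where $Y$ ranges over subspaces.

> **Theorem 4.** There is a constant $c_K$ such that the following holds for almost every $X$ and every $t>0$. The probability that some $W$ fits is at least $1-c_Ke^{-2t^2/n}$ if $d\ge d^\star+m+t$, and at most $e^{-2t^2/n}$ if $d\le d^\star-t$.

The proof rests on the principle that generic equations are independent when no part of the system is overcounted. An exact criterion of this type for coordinate projections of a subspace is [18, Theorem 1]. The proof below is a real analogue of the first-moment bound for random linear codes in [19].

**Lemma 6.** Fix subspaces $Z_i\subset H$.

(a) If $\sum_i\dim(Z_i\cap Y)>d\dim Y$ for some subspace $Y\subset H$, then $\nu>0$ for every $X$.

(b) If $\sum_i\dim(Z_i\cap Y)\le(d-m+\dim Y)\dim Y$ for every subspace $Y\subset H$, then $\nu=0$ for almost every $X$.

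*Proof.* (a) The map $(z_i)\mapsto\sum_iz_ix_i^{\mathsf T}$ sends $\bigoplus_i(Z_i\cap Y)$ into a space of dimension $d\dim Y$.

(b) For $1\le j\le m$, let $V_j$ be the semialgebraic set of tuples in $\bigoplus_iZ_i$ whose entries span a subspace of dimension $j$. Mapping each tuple to its span in the Grassmannian gives
$$\dim V_j\le j(m-j)+(d-m+j)j=dj.$$
For $z\in V_j$, the equation $\sum_iz_ix_i^{\mathsf T}=0$ imposes $dj$ independent linear conditions on $X$. So the set of solution pairs $(z,X)$ has dimension at most $dn$.

Every nonempty fiber over $X$ has dimension at least one, because $z$ can be rescaled. The projection to $X$ therefore has dimension less than $dn$, and is a null set. ∎

Call the *profile* of $Y$ the list consisting of $\dim Y$ and the numbers $\dim(Z\cap Y)$, where $Z^\perp$ ranges over the fixed spaces of permutations. The number of profiles is bounded in terms of $K$.

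*Proof of Theorem 4.* The variables $\dim(Z_i\cap Y)/\dim Y$ are independent and lie in $[0,1]$.

For the first claim, apply Hoeffding's inequality and a union bound over profiles. Outside an event of probability $O_K(e^{-2t^2/n})$, every $Y$ satisfies $\sum_i\dim(Z_i\cap Y)\le(d-m)\dim Y$. Then $\nu=0$ by Lemma 6(b).

For the second claim, take a maximizing $Y$. Hoeffding's inequality and Lemma 6(a) give $\Pr(\nu=0)\le e^{-2t^2/n}$. Lemma 2(b) completes both cases. ∎

### Proof of Theorem 2

By Lemmas 1 and 2(c), $P_{\rm rank}(X)=\mathbb E(-1)^\nu$. For each of the finitely many values of $(Z_i)$, the number $\nu$ is the nullity of a matrix that is linear in $X$, so it is constant almost everywhere. This defines $P^\star$. A strict fit survives small perturbations of $X$, so $P_{\rm rank}(X)\le P^\star$ for every $X$.

The sum $\sum_i\dim Z_i$ has the law of $S$, and we identify the two. We claim that for almost every $X$,
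$$\nu=(S-md)^+\tag{8}$$
outside an event whose probability is exponentially small in $d$, with constants depending only on $K$.

Let $p=(r-h_r)/m$, and let $Y$ be a proper nonzero subspace of $H$. By irreducibility, some transposition $(a\,b)$ does not preserve $Y$. Then $e_a-e_b$ is neither in $Y$ nor orthogonal to it. With positive probability $Z_i$ is the line through $e_a-e_b$, so (4) is strict. Since there are finitely many profiles, there is $\gamma\in(0,p)$ with
$$\mathbb E\dim(Z_i\cap Y)\le(p-\gamma)\dim Y$$
for all proper $Y$. Put $n_0=d/(p-\gamma/2)$.

Suppose $n\le n_0$. Apply Hoeffding's inequality and a union bound over profiles. Outside an exponentially unlikely event, every proper $Y$ satisfies
$$\sum_i\dim(Z_i\cap Y)\le(d-m)\dim Y.$$
When this holds, choose subspaces $Z_i'\subset Z_i$ of total dimension $\min(S,md)$. They satisfy the hypothesis of Lemma 6(b), including at $Y=H$. The original equations therefore have rank $\min(S,md)$, which is (8).

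Suppose $n>n_0$. Then $np\ge(1+\gamma/(2p))d$. By Lemma 3 and (5), $\mu=0$ outside an exponentially unlikely event. In that case (2) gives (8).

It remains to evaluate $\mathbb E(-1)^{(S-md)^+}$. Write $S=S'+\xi$ with $\xi$ a fair bit. Given $S'$, the average over $\xi$ is $1$ if $S'<md$ and $0$ otherwise. ∎

### Proof of Proposition 2

(a) Take $3d$ points in general position, and repeat each of them $q=\lceil2\sqrt K\rceil+1$ times. Two copies of a point $u$ *conflict* if they receive the same label and opposite signs. A conflict makes one coordinate of $Wu$ both largest and smallest, so it forces $Wu=0$.

Conflicts have probability $1/(2K)$ and are pairwise independent. Their expected number at $u$ is $\lambda=\binom q2/(2K)\ge1$. By the second moment method, at least one occurs with probability at least $\lambda/(1+\lambda)\ge1/2$.

With probability tending to $1$, at least $d$ of the $3d$ points therefore have a conflict, and the system is rigid. Rigidity is open, so a small perturbation into general position preserves it for all these signed labelings.

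(b) If $n\le d$, use linearly independent points. Otherwise we use a theorem of Linial and Novik [20]: for an absolute constant $c_0>0$, there is a $d$-polytope with vertices $\pm x_1,\dots,\pm x_n$ in which any set of at most $c_0d/(1+\log(n/d))$ vertices without an antipodal pair is the vertex set of a face.

With probability tending to $1$, every class has at most $2n/K$ points. For small $c$ this is within the stated bound. The face formed by the signed points of class $k$ then supplies a functional $w_k$ that equals $1$ on that class and is less than $1$ on every other signed point. Centering these functionals gives the required $W$.

The faces in question are simplices with linearly independent vertices. So the functionals can be adjusted after a small perturbation into general position. ∎

### Proof of Corollary 2

In both models the negative log-likelihood is a sum of positive terms
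$$\log\sum_{k\in J}e^{s_k-s_a}.$$
Here $s$ is the score vector of an example, $|J|\ge2$, and $a\in J$ is the label observed to beat the rest of $J$.

If some $W$ fits strictly, scaling it sends every term to zero, so the infimum is not attained.

Each term is at least $\max_{k\in J}(s_k-s_a)\ge0$. If the system is rigid, the sum of these maxima is continuous, positively homogeneous, and positive at every $W\ne0$. The objective is then coercive and has a minimizer. Proposition 1 gives the probabilities of the two cases. ∎

## References

[1] T. M. Cover, "Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition," *IEEE Trans. Electronic Computers*, 1965.

[2] J. G. Wendel, "A problem in geometric probability," *Math. Scand.*, 1962.

[3] E. J. Candès and P. Sur, "The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression," *Ann. Statist.*, 2020.

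[4] C. Thrampoulidis, "Implicit optimization bias of next-token prediction in linear models," *NeurIPS*, 2024.

[5] J.-P. Nadal and A. Rau, "Storage capacity of a Potts-perceptron," *J. Physique I*, 1991.

[6] E. Cornacchia, F. Mignacco, R. Veiga, C. Gerbelot, B. Loureiro and L. Zdeborová, "Learning curves for the multi-class teacher–student perceptron," *Mach. Learn.: Sci. Technol.*, 2023.

[7] K. Tan and P. C. Bellec, "Multinomial logistic regression: asymptotic normality on null covariates in high-dimensions," *NeurIPS*, 2023.

[8] P. Rotondo, M. Cosentino Lagomarsino and M. Gherardi, "Counting the learnable functions of structured data," arXiv:1903.12021.

[9] K. Häberle and H. Bölcskei, "Function-counting theory for low-dimensional data structures," arXiv:2607.01010.

[10] J. Liu and B. Li, "Exact Natarajan dimension of homogeneous multiclass linear predictors," arXiv:2611.12058.

[11] T. M. Cover, "The number of linearly inducible orderings of points in $d$-space," *SIAM J. Appl. Math.*, 1967.

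[12] Z. Kabluchko, V. Vysotsky and D. Zaporozhets, "Convex hulls of random walks, hyperplane arrangements, and Weyl chambers," *Geom. Funct. Anal.*, 2017.

[13] A. Barvinok, *A Course in Convexity*, AMS, 2002.

[14] T. Zaslavsky, "Facing up to arrangements," *Mem. Amer. Math. Soc.*, 1975.

[15] J. Körner and K. Marton, "Comparison of two noisy channels," in *Topics in Information Theory*, 1977.

[16] S. Lovett, "MDS matrices over small fields: a proof of the GM-MDS conjecture," *FOCS*, 2018.

[17] H. Yildiz and B. Hassibi, "Optimum linear codes with support-constrained generator matrices over small fields," *IEEE Trans. Inf. Theory*, 2019.

[18] D. L. Pimentel-Alarcón, N. Boston and R. D. Nowak, "Deterministic conditions for subspace identifiability from incomplete sampling," arXiv:1410.0633.

[19] M. Levi, J. Mosheiff and N. Shagrithaya, "Random Reed–Solomon codes and random linear codes are locally equivalent," arXiv preprint, 2024.

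[20] N. Linial and I. Novik, "How neighborly can a centrally symmetric polytope be?" *Discrete Comput. Geom.*, 2006.
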